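\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\calL}{\mathcal L}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}

\begin{document}

\title{Splits, $k$-products, and exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $1$-product of two matrices stacks every column of the first on every
column of the second. The $k$-product does the same inside each of $k$ blocks,
which are marked by special rows. Aprile, Conforti, Faenza, Fiorini, Huynh and
Macchia proved that, for constant $k$, one can recognize $k$-products and find
their factors in polynomial time. Their proof uses mutual information and
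submodular function minimization.

We give an elementary and self-contained proof. It rests on one counting fact:
if a matrix has $n$ columns and no constant row, then at most $n$ sets of rows
split off as a factor. As a result, exhaustive search takes polynomial time
when it is carried out one row at a time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The most naive way to factor a finite object is to try every way of cutting it
in two. Usually there are far too many cuts. However, if cuts are built one
element at a time, and only a few survive each step, then the naive method
becomes efficient. In this paper we show that this happens for products of
matrices.

Let $S_1$ and $S_2$ be real matrices with $p$ and $q$ columns respectively.
Their \emph{$1$-product} $S_1\otimes S_2$ has $pq$ columns, one for each way of
stacking a column of $S_1$ on a column of $S_2$. Repeated columns are allowed,
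and are counted with multiplicity. For instance,
\[
\begin{pmatrix}1&2\end{pmatrix}\otimes
\begin{pmatrix}0&0&5\\3&3&4\end{pmatrix}=
\begin{pmatrix}1&1&1&2&2&2\\0&0&5&0&0&5\\3&3&4&3&3&4\end{pmatrix}.
\]
A matrix \emph{is a $1$-product} if, after permuting its rows and columns, it
has the form $S_1\otimes S_2$ with $S_1$ and $S_2$ non-empty.

Now let $k\geq 2$, let $e_0$ be the zero vector of $\R^{k-1}$, and let
$e_1,\dots,e_{k-1}$ be the standard basis. Rows $x_1,\dots,x_{k-1}$ of a matrix
$S$ are \emph{special} if the restrictions of the columns of $S$ to these rows
form exactly the set $\{e_0,\dots,e_{k-1}\}$. For $j=0,\dots,k-1$, the
\emph{block} $S[j]$ is obtained by keeping the columns whose restriction is
$e_j$ and then deleting the special rows. If $S_1$ and $S_2$ have special rows
$x_1,\dots,x_{k-1}$ and $y_1,\dots,y_{k-1}$ respectively, their
\emph{$k$-product}
\[
S_1\otimes_k S_2=(S_1,x_1,\dots,x_{k-1})\otimes_k(S_2,y_1,\dots,y_{k-1})
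\]
is the matrix $S$ with $k-1$ special rows whose blocks are
$S[j]=S_1[j]\otimes S_2[j]$. A matrix $S$ \emph{is a $k$-product} if, after
permuting its rows and columns, it has the form $S_1\otimes_k S_2$, where both
factors have fewer rows and fewer columns than $S$. We also write $\otimes_1$
for $\otimes$.

These operations were studied by Aprile, Conforti, Faenza, Fiorini, Huynh and
Macchia~\cite{conf,source} because of their geometric meaning. On slack matrices
of polytopes, the $1$-product describes the Cartesian product, and the
$k$-product describes the simplicial glued product. The following is their main
algorithmic result.

\begin{thm}[{Aprile \emph{et al.}~\cite[Theorem~1]{source}}]\label{thm:main}
Fix $k\geq 1$. Given $S\in\R^{m\times n}$, one can decide in time polynomial in
$m$ and $n$ whether $S$ is a $k$-product. If it is, one can also find in
polynomial time factors $S_1,S_2$, together with their special rows when
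$k\geq 2$, such that $S=S_1\otimes_k S_2$ up to permuting rows and columns.
\end{thm}

The proof in~\cite{source} regards the rows of $S$ as random variables, by
drawing a column at random. It has three ingredients: the equivalence between
$1$-products and independence, which requires an integral rank-one
factorization~\cite[Lemma~9]{conf}; the submodularity of mutual information;
and Queyranne's algorithm for minimizing symmetric submodular
functions~\cite{queyranne}. The authors remark that they know of no simpler
proof.

Our proof uses none of these ingredients, and no other outside result. We show
by an exchange argument that, constant rows aside, there are at most $n$ ways
to share the rows between the two factors of a $1$-product. We can therefore
afford to read the rows in order and keep \emph{all} the possibilities. The
entries of $S$ are only compared and copied, and these count as elementary
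operations. The gain is in simplicity rather than speed: our algorithm takes
time $(mn)^{k+1+o(1)}$, which is better in $m$ and worse in $n$ than the bound
$O(m^{k+3}(m+n))$ mentioned in~\cite{source}.

Closely related problems have been solved in other areas. For $k=1$ and distinct
columns, the problem is that of factoring a database relation. Olteanu, Koch and
Antova~\cite{oka} solve it by a recursive computation of the prime factors, and
Emelyanov and Ponomaryov~\cite{ep} by factoring Boolean polynomials; see
also~\cite{gm}. Ryabko~\cite{ryabko} partitions random variables into
independent groups by a greedy procedure. His procedure could replace
Queyranne's algorithm above, but it is analysed through mutual information, and
one would still need to pass from independence back to products.

Two ideas below have precedents. The counting bound can also be deduced from the
uniqueness of the decomposition into irreducible
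factors~\cite[Lemma~11]{conf}, and extending all partial solutions by one
element at a time is a standard enumeration scheme, see~\cite{llr}. Our
contribution is the observation that the bound has a short direct proof, and
that it is all the structure Theorem~\ref{thm:main} requires.

\smallskip

\noindent{\bfseries Paper Outline.}
Section~\ref{sec:splits} contains the counting bound. In
Section~\ref{sec:algorithms} we derive Theorem~\ref{thm:main} from it, first for
$1$-products and then for $k$-products.

\section{Splits and $1$-products}\label{sec:splits}

To avoid keeping track of permutations, we label the rows of a matrix and
identify the matrix with the multiset of its columns. Every matrix has at least
one column, but it is convenient to allow matrices with no rows. For a set $X$
of rows of $S$, we write $\overline X$ for its complement, and $S|_X$ for the
submatrix formed by the rows in $X$ and all the columns. A row is
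\emph{constant} if all its entries are equal.

We call $X$ a \emph{split} of $S$ if $S=S_1\otimes S_2$ for some matrices $S_1$
and $S_2$ with row sets $X$ and $\overline X$. Thus $S$ is a $1$-product if and
only if it has a split $X$ with $X$ and $\overline X$ both non-empty. The
following facts are immediate from the definition of $\otimes$.

\begin{obs}\label{obs:basic}
Let $S=S_1\otimes S_2$, and let $X$ be the row set of $S_1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:swap} If $c$ and $d$ are columns of $S$, then so is the vector
that agrees with $d$ on $X$ and with $c$ on $\overline X$.
\item\label{it:restrict} For every set $Y$ of rows,
$S|_Y=S_1|_{Y\cap X}\otimes S_2|_{Y\setminus X}$. Hence $X\cap Y$ is a split of
$S|_Y$.
\item\label{it:move} If $r\in X$ is a constant row of $S$, then the product is
unchanged when we delete $r$ from $S_1$ and add it to $S_2$ as a constant row
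with the same value.
\end{enumerate}
\end{obs}

The next lemma is the key to the proof.

\begin{lem}\label{lem:few}
A matrix with $n$ columns and no constant row has at most $n$ splits.
\end{lem}

\begin{proof}
Choose columns $c$ and $d$ that differ in as many rows as possible. For a split
$X$, let $c^X$ agree with $d$ on $X$ and with $c$ on $\overline X$. This is a
column by Observation~\ref{obs:basic}\ref{it:swap}, so it suffices to show that
$X\mapsto c^X$ is injective.

Suppose that $c^X=c^Y$ for two splits with $W:=X\setminus Y\neq\emptyset$. Then
$c$ and $d$ agree on $W$. Since no row is constant, some column $u$ differs from
$c$ in a row of $W$. Starting from $d$, copy the entries of $u$ on $X$, and then
restore the entries of $d$ on $Y$. By Observation~\ref{obs:basic}\ref{it:swap},
both steps produce columns. The final column agrees with $u$ on $W$ and with $d$
elsewhere. Hence it differs from $c$ in more rows than $d$ does, a
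contradiction.
\end{proof}

The bound is tight: if the columns are the $2^m$ vectors of $\{0,1\}^m$, then
all $2^m$ sets of rows are splits.

\section{Algorithms}\label{sec:algorithms}

Throughout the section, $S$ is an $m\times n$ matrix. We first check that the
factors of a $1$-product can be read off once their row sets and their numbers
of columns are known.

\begin{lem}\label{lem:test}
Let $X$ be a set of rows of $S$, and let $p$ be a divisor of $n$. There is at
most one factorization $S=S_1\otimes S_2$ in which $S_1$ has row set $X$ and $p$
columns. In time $O(mn\log n)$ one can find it, or report that there is none.
\end{lem}

\begin{proof}
Let $q:=n/p$. In such a factorization, $S|_X$ consists of $q$ copies of $S_1$,
and $S|_{\overline X}$ consists of $p$ copies of $S_2$. So the only candidates
for $S_1$ and $S_2$ are obtained by dividing the column multiplicities of $S|_X$
by $q$, and those of $S|_{\overline X}$ by $p$. We reject if some quotient is
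not an integer. Otherwise, we form the $n$ columns of $S_1\otimes S_2$ and
compare them with those of $S$. Both the counting and the comparison are done by
sorting columns lexicographically.
\end{proof}

\subsection{Recognizing $1$-products via exhaustive search}

It remains to find the row sets of the factors.

\begin{lem}\label{lem:list}
If $S$ has no constant row, then all its splits can be listed in polynomial
time.
\end{lem}

\begin{proof}
Number the rows $1,\dots,m$, and let $\calL_i$ be the set of splits of
$S|_{\{1,\dots,i\}}$. Then $\calL_0=\{\emptyset\}$, and $|\calL_i|\leq n$ for all
$i$ by Lemma~\ref{lem:few}. By Observation~\ref{obs:basic}\ref{it:restrict},
every member of $\calL_i$ equals $X$ or $X\cup\{i\}$ for some $X\in\calL_{i-1}$.
We therefore obtain $\calL_i$ by testing these at most $2n$ sets in
$S|_{\{1,\dots,i\}}$, using Lemma~\ref{lem:test} with each divisor $p$ of $n$.
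After $m$ rounds we have $\calL_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=1$]
We may assume $m\geq 2$, as otherwise $S$ is not a $1$-product. If $S$ has a
constant row, then $S$ is the $1$-product of a $1\times 1$ matrix and the matrix
formed by the other rows. If not, we list the splits by Lemma~\ref{lem:list} and
look for one that is neither empty nor the whole row set. If there is one,
Lemma~\ref{lem:test} provides the factors. If there is none, $S$ is not a
$1$-product.
\end{proof}

\subsection{From $1$-products to $k$-products}

A $k$-product consists of $k$ factorizations, one for each block, along a common
split. We find this split by listing the splits of the blocks separately and
trying all combinations.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k\geq 2$]
We go through the at most $m^{k-1}$ choices of special rows of $S$. For each
choice, let $N_j$ be the set of non-constant rows of the block $S[j]$. Call a
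set $X$ of non-special rows a \emph{candidate} if $|X|=1$, or if
\[
X=X_0\cup\dots\cup X_{k-1},
\qquad\text{where each $X_j$ is a split of $S[j]|_{N_j}$.}
\]
By Lemmas~\ref{lem:few} and~\ref{lem:list}, there are at most $m+n^k$
candidates, and we can list them in polynomial time.

For each candidate $X$, we go through the at most $n^k$ tuples
$(p_0,\dots,p_{k-1})$ in which $p_j$ divides the number of columns of $S[j]$. We
apply Lemma~\ref{lem:test} to $S[j]$, $X$ and $p_j$, for every $j$. If this gives
$k$ factorizations $S[j]=A_j\otimes B_j$, we add special rows to form the matrix
$S_1$ with blocks $A_j$ and the matrix $S_2$ with blocks $B_j$. Then
$S=S_1\otimes_k S_2$. If both factors have fewer rows and fewer columns than
$S$, we output them and stop. If this never happens, we report that $S$ is not a
$k$-product.

The algorithm runs in polynomial time, and any factors it outputs are valid.
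Conversely, suppose that $S$ is a $k$-product. Among the decompositions
$S=S_1\otimes_k S_2$ that witness this, choose one in which the set $X$ of
non-special rows of $S_1$ is smallest. It suffices to show that $X$ is a
candidate for the corresponding special rows of $S$. Indeed, by the uniqueness
in Lemma~\ref{lem:test}, this very decomposition is then recovered when each
$p_j$ is the number of columns of $S_1[j]$.

Note that both factors have fewer rows than $S$ exactly when both have a
non-special row. In particular $X\neq\emptyset$, and we may assume $|X|\geq 2$.
Suppose that some row $r\in X$ is constant in every block of $S$. By
Observation~\ref{obs:basic}\ref{it:move}, we can move $r$ from $S_1[j]$ to
$S_2[j]$ for all $j$. Both factors keep their number of columns, and both still
have a non-special row, which contradicts the choice of $X$. Hence
\[
X=(X\cap N_0)\cup\dots\cup(X\cap N_{k-1}).
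\]
Each $X\cap N_j$ is a split of $S[j]|_{N_j}$ by
Observation~\ref{obs:basic}\ref{it:restrict}, so $X$ is a candidate.
\end{proof}

We end with the running time stated in the introduction. Let $\tau\leq n$ be the
largest number of divisors of an integer between $1$ and $n$. The time is
dominated by the calls to Lemma~\ref{lem:test}. For each choice of special rows,
there are $O(mn\tau)$ calls to list the splits of the blocks, and
$O((m+n^k)\tau^k)$ calls to test the candidates. The total time is therefore
$O((mn)^{k+1}\tau^k\log n)$, which is $(mn)^{k+1+o(1)}$ by the classical divisor
bound $\tau=n^{o(1)}$.

\end{document}
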